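# Extremum seeking for monotone Nash equilibrium problems with ordinal cost measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking in merely monotone games where each agent reads its own cost through an unknown strictly increasing map, and can therefore only rank outcomes. Such maps preserve the equilibria but can destroy monotonicity. For Lipschitz costs on compact convex action sets, we propose an algorithm for agents that share a clock and do not communicate. Its expected relative Nash gap, averaged over its epochs, is at most $\varepsilon$ after a number of rounds polynomial in $1/\varepsilon$, the dimension and the aspect ratio of the action set. The bound depends neither on the maps nor on the smoothness of the pseudogradient, and it allows bounded i.i.d. noise added to the cost before the map. For noiseless readings and a Lipschitz pseudogradient, a second algorithm has last-iterate rate $O(1/t)$, provided that the maps have positive Lipschitz derivatives or that the costs have nonvanishing Lipschitz gradients. An example shows that the averaged golden ratio dynamics fail in this setting.

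## I. Introduction

Payoff-based equilibrium seeking is meant for agents that have no model of their costs. In many applications, such agents have no calibrated measurement of their costs either. A transmitter sees an error rate instead of a signal-to-interference ratio, a sensor compresses large values, and a human operator reports only which of two outcomes was better. A Nash equilibrium (NE) depends only on how each agent ranks outcomes, so these readings still determine it. However, the usual convergence proofs rely on monotonicity, which adds up marginal costs across agents and thus depends on the scale of each cost. We ask whether the measured game must be monotone, or whether it suffices that *some unknown* numerical representation of the preferences is monotone.

*Literature review:* Extremum seeking was applied to games in [2]. Krilašević and Grammatico [1] extended it to merely monotone games by combining a dither and a low-pass filter with the golden ratio dynamics [3], [4]. They obtain semi-global practical convergence without constraints. Discrete-time payoff-based methods for strictly or merely monotone games appear in [5]–[7]. All these results need readings of the costs for which monotonicity holds, at best up to constant weights in the sense of Rosen [8]. One could regard a nonlinear sensor as a relative error in the pseudogradient, but the error tolerated in [9] vanishes with the strong monotonicity constant.

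Comparisons are known to suffice for a single convex cost [10]–[12], and ordinal potential games are classical [13]. For monotone games, the linearized best-response differential inclusion converges [14], [15] and uses only the directions of the partial gradients. It is the closest predecessor of our work, but it gives no polynomial bound on the number of measurements. Its natural discretization contains fictitious play, which can need exponentially many steps in the dimension under adversarial tie-breaking [16]. Surrogate models fitted to preference data are discussed in [17]. With exact pseudogradients, anchored methods have last-iterate rate $O(1/t)$ [18], [19], and deterministic first-order methods cannot do better in high dimension [20].

*Contribution:* We show that one unknown monotone representation suffices.

- Theorem 1 treats arbitrary strictly increasing sensors and Lipschitz costs on compact convex sets. To our knowledge, it is the first polynomial bound for merely monotone games with ordinal feedback. The main idea is to bound the Nash gap by a sum of local terms, each linear in one agent's cost. Each agent then makes its own term small for all increasing rescalings of its readings at once, without identifying its sensor.
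- Theorem 2 recovers the rate $O(1/t)$ for noiseless readings and a Lipschitz pseudogradient, if either the sensors are smooth or the costs are smooth and have no critical points.

Several tools are borrowed. The recalibration follows Blackwell's approachability principle [21], with the multiplicative update of [22]. The spherical dither is that of [23], and weighted ranks are common in evolution strategies [24]. The passage from regret to a gap bound is in the spirit of [25], [26], and the prediction step in Section IV goes back to Popov [27].

*Notation:* Collective vectors are bold, $\mathbb B$ is the Euclidean unit ball, and $\mathbf e_l$ is a coordinate vector. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. We set $\operatorname{sign}(0)=0$.

We use two standard facts. First, let $X$ be closed and convex with diameter at most $D$, let $x_1\in X$, and let $x_{t+1}=\operatorname{proj}_X(x_t-\eta d_t)$. Then, for any vectors $d_t$ and all $x\in X$ [28],
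$$\sum_{t=1}^n\langle d_t,x_t-x\rangle\le \frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|d_t\|^2. \tag{1}$$
Second, let $\mu$ and $\nu$ be uniform on the unit ball and the unit sphere of $\mathbb R^d$, respectively. For a Lipschitz vector field $W$, the divergence theorem gives
$$\mathbb E\langle W(c+a\nu),\nu\rangle=\frac ad\,\mathbb E\,(\operatorname{div}W)(c+a\mu). \tag{2}$$

## II. Problem statement

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\Omega_i\subset\mathbb R^{m_i}$ and has cost $J_i(u_i,\boldsymbol u_{-i})$. Let $\boldsymbol\Omega=\prod_i\Omega_i$, $m=\sum_i m_i$ and $\bar m=\max_i m_i$. The pseudogradient is $F=\operatorname{col}(F_i)_i$, where $F_i=\nabla_{u_i}J_i$.

**Definition 1 (Nash gap).** For $\boldsymbol u\in\boldsymbol\Omega$, let
$$\mathcal N(\boldsymbol u)=\sum_i\Big(J_i(\boldsymbol u)-\min_{b_i\in\Omega_i}J_i(b_i,\boldsymbol u_{-i})\Big).$$
The set of Nash equilibria is $\mathcal S=\{\boldsymbol u\in\boldsymbol\Omega:\mathcal N(\boldsymbol u)=0\}$. $\square$

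**Standing assumption 1 (Regularity).** Each $\Omega_i$ is compact, convex and contains $r\mathbb B$, with $r>0$. The diameter of $\boldsymbol\Omega$ is at most $D$. Each $J_i$ is $G$-Lipschitz on $\boldsymbol\Omega$, with $G>0$, and differentiable in $u_i$. The mapping $F$ is continuous. $\square$

**Standing assumption 2 (Monotonicity).** For all $\boldsymbol u,\boldsymbol v\in\boldsymbol\Omega$, we have $\langle F(\boldsymbol u)-F(\boldsymbol v),\boldsymbol u-\boldsymbol v\rangle\ge0$. $\square$

These assumptions imply that $2r\sqrt N\le D$, that $J_i$ is convex in $u_i$, and that $\mathcal S$ is nonempty and convex [29]. They also give
$$\mathcal N(\boldsymbol u)\le\mathcal V(\boldsymbol u):=\max_{\boldsymbol b\in\boldsymbol\Omega}\langle F(\boldsymbol u),\boldsymbol u-\boldsymbol b\rangle .$$

**Standing assumption 3 (Measurements).** In a round where $\boldsymbol u$ is played, agent $i$ observes only
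$$y_i=\psi_i\big(J_i(\boldsymbol u)+\zeta_i\big),$$
where $\psi_i$ is strictly increasing. The noise vector has the same law in every round and is independent of the past and of the agents' random draws. Moreover, $|\zeta_i|\le\sigma GD$ for some $\sigma\in[0,1]$. $\square$

We call $J_i(\boldsymbol u)+\zeta_i$ the *latent value* of the reading. The sensors $\psi_i$ may be discontinuous. The agents do not know $J_i$, $\psi_i$, $G$ or the noise law. Each knows its own action set, its index, the dimensions, and $N,r,D,\sigma$. They share a clock, and the indices assign time slots much as dither frequencies are assigned in [1].

## III. Ordinal Nash equilibrium seeking

As in [1], each agent has a dither, a filter state $\xi$ and an averaged action $z$. It also keeps a list of past readings $\theta$, called *marks*, with weights $q_\theta>0$. The list is initially empty. In place of a reading $y$, the agent uses its weighted rank
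$$\phi(y)=\frac{\sum_\theta q_\theta\mathbf 1\{y\ge\theta\}}{\sum_\theta q_\theta},$$
with $\phi=0$ for an empty list.

Given $\varepsilon\in(0,\frac12]$ and an integer $n$, set
$$\rho=\frac{\varepsilon}{\bar m},\qquad a=\rho r,\qquad \chi=\frac aD+\sigma,\qquad \kappa=\frac1{\sqrt{\chi n}},\qquad \beta=\frac{\log n}{n}.$$
Let $s_t=(1-\beta)^t$ and $X_i=(1-\rho)\Omega_i$, so that $X_i+a\mathbb B\subseteq\Omega_i$. For a sequence $h=(h_t)_{t=1}^n$, define the filtered sequence by $\bar h_0=0$ and $\bar h_t=(1-\beta)\bar h_{t-1}+\beta h_t$. All dithers $\mu,\nu$ below are independent and uniform on the unit ball and the unit sphere of $\mathbb R^{m_i}$, respectively.

**Algorithm 1** (agent $i$, with the index omitted). Run $n$ epochs of three phases each.

*Phase 1 (seeking).* Set $z_0=\xi_0=v_1=0$. Iteration $t=1,\dots,n$ consists of rounds $0,\dots,N$. Let
$$u_t=z_{t-1}+s_{t-1}v_t.$$
Play $u_t+a\nu_t$ in round $i$, and $u_t+a\mu_t$ in the other rounds. Let $y_t$ and $y_t'$ be the readings in rounds $0$ and $i$. Update
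$$\begin{aligned}
w_t&=(\phi(y_t')-\phi(y_t))\,\nu_t, & v_{t+1}&=\operatorname{proj}_{X_i}\big(v_t-\kappa D(w_t-\xi_{t-1})\big),\\
z_t&=(1-\beta)z_{t-1}+\beta u_t, & \xi_t&=(1-\beta)\xi_{t-1}+\beta w_t .
\end{aligned}$$
The output of the epoch is $z_n$.

*Phase 2 (deviation).* The agents take turns of $2n$ rounds. Outside its turn, an agent plays $z_n$. In its turn, it sets $c_1=0$. For $j=1,\dots,n$, it draws new dithers, reads $y$ at $c_j+a\mu$ and $y'$ at $c_j+a\nu$, and updates
$$c_{j+1}=\operatorname{proj}_{X_i}\big(c_j-Dn^{-1/2}\operatorname{sign}(y'-y)\,\nu\big).$$
Finally, it sets $b=\frac1n\sum_{j=1}^n c_j$.

*Phase 3 (recalibration).* Define the linear functional
$$R_i(h)=\frac1{nD}\sum_{t=1}^n\langle h_t-\bar h_{t-1},\,v_t-b\rangle .$$
For each mark $\theta$, let
$$w_t^\theta=(\mathbf 1\{y_t'\ge\theta\}-\mathbf 1\{y_t\ge\theta\})\,\nu_t,\qquad f_\theta=\frac1n\sum_t\|w_t^\theta\|,\qquad \ell_\theta=R_i(w^\theta)-2\kappa f_\theta,$$
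and multiply $q_\theta$ by $1+\kappa\ell_\theta$. Then append $y_1,\dots,y_n$ to the list, each with weight $1$.

The algorithm uses readings only through comparisons, so its actions do not depend on the sensors. Our main result follows.

**Theorem 1.** Let the standing assumptions hold and let $n\ge36/\chi$. Then Algorithm 1 lasts $(3N+1)n^2$ rounds, plays only in $\boldsymbol\Omega$, and its epoch outputs $\boldsymbol z^1,\dots,\boldsymbol z^n$ satisfy
$$\mathbb E\Big[\frac1n\sum_{k=1}^n\mathcal N(\boldsymbol z^k)\Big]\le C\,NGD\Big(\varepsilon+\frac{\bar mD}{a}\sqrt{\frac\chi n}\,\log^2n\Big). \tag{3}$$
In particular, for a suitable $n$, the right-hand side is at most $2C\varepsilon NGD$ and the number of rounds is
$$\tilde O\big(N\bar m^6(D/r)^2\varepsilon^{-6}\big)\ \text{ if }\sigma=0,\qquad \tilde O\big(N\bar m^8(D/r)^4\varepsilon^{-8}\big)\ \text{ if }\sigma\le1. \qquad\square$$

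*Proof.* Put $\tau=\sqrt{\chi/n}$. Then $\tau=\kappa\chi=1/(\kappa n)$, $\kappa\le1/6$ and $\chi\le5/4$. The impulse response of the filter is nonnegative with sum at most one. Hence every sequence $h$ satisfies
$$|R_i(h)|\le\frac2n\sum_t\|h_t\|,\qquad \sum_t\|h_t-\bar h_{t-1}\|^2\le4\sum_t\|h_t\|^2. \tag{4}$$

**Step 1: the local functionals bound the gain from deviating.** Fix an epoch. For $\boldsymbol b\in\boldsymbol X=\prod_iX_i$, let $\boldsymbol p_t=\boldsymbol z_t+s_t\boldsymbol b$. Then $\boldsymbol p_0=\boldsymbol b$ and $\boldsymbol p_t=(1-\beta)\boldsymbol p_{t-1}+\beta\boldsymbol u_t$. The point $\boldsymbol u_t$ equals $\boldsymbol p_{t-1}$ for the choice $\boldsymbol b=\boldsymbol v_t$, and $\boldsymbol z_t$ equals $\boldsymbol p_t$ for $\boldsymbol b=0$. By induction all these points lie in $\boldsymbol X$, which proves feasibility.

Now let $\boldsymbol b$ be the result of Phase 2. We have
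$$\boldsymbol u_t-\boldsymbol p_t=s_t(\boldsymbol v_t-\boldsymbol b),\qquad \boldsymbol p_t-\boldsymbol p_{t-1}=\beta s_{t-1}(\boldsymbol v_t-\boldsymbol b).$$
Any sequence $\boldsymbol h$ satisfies $\sum_{j\le t}(\beta/s_j)\boldsymbol h_j=\bar{\boldsymbol h}_t/s_t$. Therefore $\sum_{j\le t}(\beta/s_j)\langle\boldsymbol h_j,\boldsymbol u_j-\boldsymbol p_t\rangle$ changes at step $t$ by exactly $\beta\langle\boldsymbol h_t-\bar{\boldsymbol h}_{t-1},\boldsymbol v_t-\boldsymbol b\rangle$. Summing over $t$ gives
$$D\log n\sum_iR_i(h_i)=\sum_{t=1}^n\frac\beta{s_t}\langle\boldsymbol h_t,\boldsymbol u_t-\boldsymbol p_n\rangle. \tag{5}$$
Similarly,
$$\sum_{t=1}^n\frac\beta{s_t}(\boldsymbol u_t-\boldsymbol p_n)=\frac{\boldsymbol z_n}{s_n}-\Big(\frac1{s_n}-1\Big)\boldsymbol p_n=\boldsymbol p_n-\boldsymbol b. \tag{6}$$

The mapping $F^a(\boldsymbol u)=\mathbb EF(\boldsymbol u+a\boldsymbol\mu)$ is monotone on $\boldsymbol X$. Write $R_i(F_i^a)$ for the value of $R_i$ on the sequence $(F_i^a(\boldsymbol u_t))_t$. By (5), monotonicity and (6),
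$$D\log n\sum_iR_i(F_i^a)\ge\langle F^a(\boldsymbol p_n),\boldsymbol p_n-\boldsymbol b\rangle .$$
By convexity, the $i$-th term on the right is at least the mean over $\boldsymbol\mu$ of
$$J_i(\boldsymbol p_n+a\boldsymbol\mu)-J_i\big((b_i,\boldsymbol p_{-i,n})+a\boldsymbol\mu\big).$$
Since $s_n\le1/n$ and $a\sqrt N\le\varepsilon D/2$, we have $\|\boldsymbol p_n+a\boldsymbol\mu-\boldsymbol z_n\|\le D/n+\varepsilon D/2$. Thus
$$\sum_i\big(J_i(\boldsymbol z_n)-J_i(b_i,\boldsymbol z_{-i,n})\big)\le D\log n\sum_iR_i(F_i^a)+NGD\Big(\varepsilon+\frac2n\Big). \tag{7}$$

The next three steps concern a single agent $i$.

**Step 2: every mark has a small cumulative score.** Consider an epoch with a nonempty list, and let $\pi_\theta$ be the normalized weights. Then $w_t=\sum_\theta\pi_\theta w_t^\theta$, and $\|w_t\|^2\le\sum_\theta\pi_\theta\|w_t^\theta\|$ because $\|w_t\|\le1$. Since $\xi=\bar w$, (1) and (4) give
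$$R_i(w)\le\frac1{2\kappa n}+\frac{2\kappa}n\sum_t\|w_t\|^2,\qquad\text{hence}\qquad\sum_\theta\pi_\theta\ell_\theta\le\frac1{2\kappa n}.$$
Each epoch therefore multiplies the total weight by at most $1+\frac1{2n}$ and then adds $n$. The total never exceeds $\sqrt e\,n^2\le n^3$.

By (4), $|\ell_\theta|\le3f_\theta\le3$, so $|\kappa\ell_\theta|\le\frac12$ and the weights stay positive. The final weight of a mark is the product of its factors $1+\kappa\ell_\theta$, and it is at most $n^3$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
$$\sum_kR_i(w^\theta)\le\frac{3\log n}\kappa+11\kappa\sum_kf_\theta. \tag{8}$$
Both sums run over all epochs $k$ after the creation of $\theta$. Here and below, the summands are those of epoch $k$.

**Step 3: the marks reproduce the true scale where it has been visited.** All latent values lie in a fixed interval of length $3GD$. Partition it into $M=\lceil1/\tau\rceil\le2/\tau$ cells of equal length $\delta\le3GD\tau$.

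In a given epoch, call a cell *visited* if it contains the latent value of a mark from an earlier epoch. The oldest such mark is its *representative*. Let $V$ be the union of the visited cells, and define
$$\varphi(x)=\int_{-\infty}^x\mathbf 1_V(s)\,ds,\qquad \hat\varphi(x)=\delta\sum_{\theta\text{ repr.}}\mathbf 1\{\psi_i(x)\ge\theta\}.$$
Since $\psi_i$ is strictly increasing, only the cell containing $x$ can contribute differently to these two functions. Hence $|\varphi-\hat\varphi|\le\delta$.

Let $x_t,x_t'$ be the latent values of $y_t,y_t'$. Rounds $0$ and $i$ differ only in the action of agent $i$, so $|x_t'-x_t|\le2GD\chi$. Put $w_t^*=(\varphi(x_t')-\varphi(x_t))\nu_t$. For fixed $t$, all nonzero vectors $w_t^\theta$ coincide. Therefore
$$\Big\|w_t^*-\delta\sum_{\theta\text{ repr.}}w_t^\theta\Big\|\le2\delta,\qquad \delta\sum_{\theta\text{ repr.}}\|w_t^\theta\|=|\hat\varphi(x_t')-\hat\varphi(x_t)|\le2GD\chi+2\delta .$$
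A representative keeps its role in every epoch after its creation. Sum (8) over the at most $M$ representatives, multiply by $\delta/n$, and use (4). On every sample path,
$$\frac1n\sum_{k=1}^nR_i(w^*)\le\frac{9GD\log n}{\kappa n}+22\kappa(GD\chi+\delta)+4\delta\le CGD\,\tau\log n. \tag{9}$$

**Step 4: from $w^*$ to the pseudogradient.** Let $\mathbb E_t$ denote expectation given everything before iteration $t$. The baseline $\varphi(x_t)$ is conditionally independent of $\nu_t$, so it contributes nothing to $\mathbb E_tw_t^*$.

Fix the noise and the actions of the others. The gradient of $\varphi(J_i+\zeta_i)$ in $u_i$ equals $\mathbf 1_V(J_i+\zeta_i)F_i$ almost everywhere. Indeed, both vanish where $F_i=0$, and elsewhere the preimages of the cell endpoints are null sets. Applying (2) coordinatewise, and recalling that the noise has the same law in rounds $0$ and $i$, we get
$$\mathbb E_tw_t^*=\frac a{m_i}\big(F_i^a(\boldsymbol u_t)-h_t\big),\qquad\|h_t\|\le G\,\mathbb E_t\mathbf 1\{x_t\notin V\}.$$
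An epoch in which some $x_t\notin V$ creates a new visited cell, so there are at most $M$ such epochs. By (4) and $\chi\ge a/D$,
$$\mathbb E\,\frac1n\sum_{k=1}^n|R_i(h)|\le\frac{2GM}n\le\frac{4G\tau}\chi\le\frac{4GD\tau}a. \tag{10}$$

The martingale differences $e_t=w_t^*-\mathbb E_tw_t^*$ satisfy $\mathbb E\|e_t\|^2\le(2GD\chi)^2$. By orthogonality, $\mathbb E\|\bar e_t\|^2\le\beta(2GD\chi)^2$. Write
$$nD\,R_i(e)=\sum_t\langle e_t,v_t\rangle-\Big\langle\sum_te_t,\,b\Big\rangle-\sum_t\langle\bar e_{t-1},v_t-b\rangle .$$
The first sum is a martingale. We bound the other two terms by norms, so the dependence of $b$ on the whole epoch is harmless. This yields
$$\mathbb E|R_i(e)|\le2GD\chi\big(2n^{-1/2}+\sqrt\beta\big)\le CGD\,\tau\log n. \tag{11}$$
Since $F_i^a(\boldsymbol u_t)=\frac{m_i}a(w_t^*-e_t)+h_t$, the bounds (9)–(11) give
$$\mathbb E\,\frac1n\sum_{k=1}^nR_i(F_i^a)\le CG\,\frac{\bar mD}a\,\tau\log n. \tag{12}$$

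**Step 5: conclusion.** The Appendix shows that, in every epoch,
$$\mathbb E\Big[J_i(b_i,\boldsymbol z_{-i,n})-\min_{\Omega_i}J_i(\cdot,\boldsymbol z_{-i,n})\Big]\le CGD\Big(\varepsilon+\frac{\bar mD}a\tau\Big). \tag{13}$$
Average (7) over the epochs, take expectations, and insert (12) and (13). Since $1/n\le\tau/\chi\le D\tau/a$, this proves (3). The round counts follow by taking $n=\tilde O(\bar m^2D^2\chi/(a^2\varepsilon^2))$. $\blacksquare$

The agents obtain a single profile with guarantee (3) by agreeing in advance on a uniformly random epoch. Convergence to the equilibrium set needs no shared randomness.

**Corollary 1.** Run Algorithm 1 for $\varepsilon=2^{-l}$, $l=1,2,\dots$, each time with $n$ as in the last statement of Theorem 1. Let $\boldsymbol U^l$ be the mean of the epoch outputs of run $l$. Then $\operatorname{dist}(\boldsymbol U^l,\mathcal S)\to0$ almost surely. $\square$

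*Proof.* The bounds (3) are summable in $l$, so the average Nash gap tends to zero almost surely. By compactness, for each $\delta>0$ there is $K_\delta$ such that $\operatorname{dist}(\cdot,\mathcal S)\le\delta+K_\delta\mathcal N$ on $\boldsymbol\Omega$. The claim follows because $\operatorname{dist}(\cdot,\mathcal S)$ is convex. $\blacksquare$

**Remark 1.** If $\sigma=0$, the sensors may even change after every pair of rounds. Whenever the algorithm calls for a new profile, the agents play it in a pair with each earlier profile. This requires each agent to remember only its own actions, supplies all the comparisons, and squares the number of rounds.

## IV. Fast seeking under additional regularity

In this section, $\sigma=0$ and $F$ is $L$-Lipschitz with $L>0$. We consider two cases.

- **(a) Smooth sensors.** Each $\psi_i$ has a positive Lipschitz derivative on the range of $J_i$. Put $\lambda_i=1/\psi_i'(J_i)$.
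- **(b) Arbitrary sensors, no critical points.** Each full gradient $\nabla J_i$, taken in all $m$ variables, exists, is Lipschitz and has no zero in $\boldsymbol\Omega$. Put $\lambda_i=\|\nabla J_i\|_\infty$.

In both cases $\lambda_i$ is an unknown positive Lipschitz function, and agent $i$ can estimate $F_i/\lambda_i$. The next algorithm moves by only $O(1/t)$ in iteration $t$, which makes recalibration unnecessary.

**Algorithm 2.** Let $\boldsymbol z_0=\boldsymbol v_0=0$ and $\alpha_t=2/(t+1)$. For $t\ge1$,
$$\begin{aligned}
u_{i,t}&=(1-\alpha_t)z_{i,t-1}+\alpha_tv_{i,t-1},\\
v_{i,t}&=\operatorname{proj}_{\Omega_i}\big(-\eta(t+1)g_{i,t}\big),\\
z_{i,t}&=(1-\alpha_t)z_{i,t-1}+\alpha_tv_{i,t}.
\end{aligned}$$
To obtain $g_{i,t}$, let $a_t=(t+1)^{-3/2}$ and $\hat{\boldsymbol u}=(1-a_t)\boldsymbol u_t$. The agents perturb $\hat{\boldsymbol u}$ one coordinate at a time, in fixed slots.

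In case (a), for each own coordinate $l$, agent $i$ takes the difference quotient of its readings at $\hat{\boldsymbol u}+ra_t\mathbf e_l$ and $\hat{\boldsymbol u}$. This takes $m+1$ rounds in total.

In case (b), the $2m$ profiles $\hat{\boldsymbol u}\pm ra_t^2\mathbf e_l$ are played first, and agent $i$ stores its largest reading $y^\star$. Then, for each own coordinate $l$ and each sign, it bisects $[0,1]$ for $\lfloor\log_2(1/a_t)\rfloor$ steps. At a midpoint $c$, it keeps the upper half exactly when its reading at $\hat{\boldsymbol u}\pm(ra_t^2/c)\mathbf e_l$ is at least $y^\star$. If $c_+$ and $c_-$ are the final lower endpoints, the $l$-th entry of $g_{i,t}$ is $c_+-c_-$. This takes $O(m\log(t+1))$ rounds and uses only comparisons.

**Theorem 2.** Let the standing assumptions hold, with $\sigma=0$ and $F$ $L$-Lipschitz. Assume (a) or (b), and let $0<\eta\le\min_{i,\boldsymbol u}\lambda_i(\boldsymbol u)/(8L)$. Then there is a constant $K$ such that every profile $\boldsymbol u$ played in iteration $t$ of Algorithm 2 lies in $\boldsymbol\Omega$ and satisfies
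$$\mathcal N(\boldsymbol u)\le\mathcal V(\boldsymbol u)\le K/t.$$
In case (b), $K$ does not depend on the sensors. $\square$

*Proof.* Every bisection midpoint satisfies $c\ge a_t$. Hence all perturbations have length at most $ra_t$, and play is feasible. Below, the constants in $O(\cdot)$ do not depend on $t$.

**Step 1: the estimates.** We claim that, for some constant $E$,
$$\lambda_i(\boldsymbol u_t)\,g_{i,t}=F_i(\boldsymbol u_t)+e_{i,t},\qquad\|\boldsymbol e_t\|\le Ea_t. \tag{14}$$
In case (a), this follows from the mean value theorem, since $F_i/\lambda_i$ is Lipschitz.

In case (b), the latent value of $y^\star$ is $J_i(\hat{\boldsymbol u})+ra_t^2\lambda_i(\hat{\boldsymbol u})+O(a_t^4)$. Subtract it from the latent value of the test at $c$, and divide by $ra_t^2/c$. The result is
$$\pm\partial_lJ_i(\hat{\boldsymbol u})-c\lambda_i(\hat{\boldsymbol u})+O(a_t),$$
uniformly in $c\in[a_t,1]$. Thus the positive part of $\pm\partial_lJ_i(\hat{\boldsymbol u})/\lambda_i(\hat{\boldsymbol u})$, which lies in $[0,1]$, stays within $O(a_t)$ of the current interval. The final interval has length at most $2a_t$. Replacing $\hat{\boldsymbol u}$ by $\boldsymbol u_t$ costs another $O(a_t)$, which proves (14).

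**Step 2: the effective weights.** Let $A_t=t(t+1)/2$ and $\gamma_{i,t}=t\lambda_i(\boldsymbol u_t)/(2\eta)\ge4tL$. By (14), $v_{i,t}$ minimizes
$$A_t\langle F_i(\boldsymbol u_t)+e_{i,t},v\rangle+\tfrac12\gamma_{i,t}\|v\|^2$$
over $v\in\Omega_i$. Moreover,
$$\boldsymbol u_{t+1}-\boldsymbol u_t=\alpha_{t+1}(\boldsymbol v_t-\boldsymbol z_t)+\alpha_t(\boldsymbol v_t-\boldsymbol v_{t-1})$$
has norm at most $4D/t$. With $\Theta=4D\max_i\operatorname{Lip}(\lambda_i)$, we get
$$\gamma_{i,t}-\gamma_{i,t+1}\le\Theta/(2\eta). \tag{15}$$

**Step 3: the gap.** Fix $T\ge1$ and $\boldsymbol b\in\boldsymbol\Omega$, and write $F^t=F(\boldsymbol z_t)$. Since $A_t(\boldsymbol z_t-\boldsymbol v_t)=A_{t-1}(\boldsymbol z_{t-1}-\boldsymbol v_t)$,
$$\begin{aligned}
&A_t\langle F^t,\boldsymbol z_t-\boldsymbol b\rangle-A_{t-1}\langle F^{t-1},\boldsymbol z_{t-1}-\boldsymbol b\rangle\\
&\quad=\langle A_tF^t-A_{t-1}F^{t-1},\boldsymbol v_t-\boldsymbol b\rangle-A_{t-1}\langle F^t-F^{t-1},\boldsymbol v_t-\boldsymbol z_{t-1}\rangle .
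\end{aligned}$$
The last inner product is nonnegative by monotonicity, because $\boldsymbol z_t-\boldsymbol z_{t-1}=\alpha_t(\boldsymbol v_t-\boldsymbol z_{t-1})$. Redefine $\boldsymbol v_{T+1}:=\boldsymbol b$ and sum by parts:
$$A_T\langle F^T,\boldsymbol z_T-\boldsymbol b\rangle\le\sum_{t=1}^TA_t\langle F^t,\boldsymbol v_t-\boldsymbol v_{t+1}\rangle .$$

Let $\Delta_t=\|\boldsymbol v_t-\boldsymbol v_{t-1}\|$. The optimality condition for $v_{i,t}$ gives
$$A_t\langle F(\boldsymbol u_t)+\boldsymbol e_t,\boldsymbol v_t-\boldsymbol v_{t+1}\rangle\le\sum_i\frac{\gamma_{i,t}}2\big(\|v_{i,t+1}\|^2-\|v_{i,t}\|^2\big)-2tL\Delta_{t+1}^2 .$$
Since $\|\boldsymbol z_t-\boldsymbol u_t\|=\alpha_t\Delta_t$, replacing $F(\boldsymbol u_t)+\boldsymbol e_t$ by $F^t$ costs at most
$$(tL\Delta_t+A_tEa_t)\Delta_{t+1}\le\frac{tL}2\Delta_t^2+tL\Delta_{t+1}^2+\frac{E^2}{8L}.$$
After summation, the coefficient of $\Delta_{t+1}^2$ is at most $\frac{(t+1)L}2-tL\le0$. Only $\frac L2\Delta_1^2\le\frac L2D^2$ remains. By summation by parts and (15), the terms containing $\gamma_{i,t}$ add up to at most $TD^2(\bar\lambda+\Theta)/(4\eta)$, where $\bar\lambda=\max_{i,\boldsymbol u}\lambda_i(\boldsymbol u)$. Hence
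$$\mathcal V(\boldsymbol z_T)\le\frac1{T+1}\Big(\frac{(\bar\lambda+\Theta)D^2}{2\eta}+LD^2+\frac{E^2}{4L}\Big).$$
Finally, $\mathcal V$ is Lipschitz, and all profiles played in iteration $T$ are within $O(1/T)$ of $\boldsymbol z_T$. $\blacksquare$

## V. Examples

### A. Failure of the golden ratio dynamics

Take the first example of [1], with the equilibrium at the origin: $J_1=u_1u_2=-J_2$. Give both agents the smooth sensor $\psi(x)=c(2x-\log\cosh x)$, where $c>0$. Its slope lies between $c$ and $3c$. With $p=u_1u_2$, the measured pseudogradient is
$$g(\boldsymbol u)=c\operatorname{col}\big((2-\tanh p)u_2,\ -(2+\tanh p)u_1\big).$$
It is not monotone, since $\langle g(\boldsymbol u),\boldsymbol u\rangle=-2cp\tanh p$. For equal agent gains, the reduced average system of [1] becomes
$$\dot{\boldsymbol z}=\boldsymbol u-\boldsymbol z,\qquad\dot{\boldsymbol u}=\boldsymbol z-\boldsymbol u-g(\boldsymbol u). \tag{16}$$

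**Proposition 1.** For all sufficiently small $c$, every solution of (16) with $\boldsymbol z(0)=\boldsymbol u(0)$ and $\|\boldsymbol u(0)\|\ge1$ satisfies $\|\boldsymbol u(t)\|\ge2/5$ for all $t\ge0$. $\square$

*Proof.* Let $\boldsymbol s=(\boldsymbol u+\boldsymbol z)/2$ and $\boldsymbol d=(\boldsymbol u-\boldsymbol z)/2$. Then $\dot{\boldsymbol s}=-g(\boldsymbol u)/2$ and $\dot{\boldsymbol d}=-2\boldsymbol d-g(\boldsymbol u)/2$, where $\|g(\boldsymbol u)\|\le3c\|\boldsymbol u\|$.

For $c\le0.1$, the cone $\|\boldsymbol d\|\le2c\|\boldsymbol s\|$ is forward invariant. Indeed, on its boundary the derivative of $\|\boldsymbol d\|-2c\|\boldsymbol s\|$ is at most $c\|\boldsymbol s\|\big({-4}+\frac32(1+2c)^2\big)<0$.

In the time scale $ct$, the state $\boldsymbol s$ therefore follows $\boldsymbol s'=-g(\boldsymbol s)/(2c)$, up to an error $O(c)$ on bounded sets. This limit system does not depend on $c$. Along it, $(\|\boldsymbol s\|^2)'=2s_1s_2\tanh(s_1s_2)\ge0$, and nonzero solutions cross the axes transversally. By compactness, there is $\delta>0$ such that all its solutions from the unit circle have norm at least $1+\delta$ after one time unit.

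By Grönwall's inequality, the following holds for small $c$. Whenever the actual solution has $\|\boldsymbol s\|=1$, it keeps $\|\boldsymbol s\|\ge\frac12$ for one unit of slow time, and ends that interval with $\|\boldsymbol s\|>1$. Thus $\|\boldsymbol s\|\ge\frac12$ at all times, and $\|\boldsymbol u\|\ge(1-2c)/2\ge2/5$. $\blacksquare$

On any square centered at the origin, Theorems 1 and 2(a) apply to this game and these sensors.

### B. Fixed demand problem

In the second example of [1], producer $i$ has cost $u_i(u_i-2U_i)-Pu_i$. A regulator sets the price $P$ and has cost $P(\sum_iu_i-U_d)$. This game is monotone but not strictly monotone. Restrict the outputs and the price to compact intervals of positive numbers, and translate these intervals so that Standing assumption 1 holds.

The derivative of a producer's cost in $P$ is $-u_i\ne0$, and that of the regulator's cost in $u_i$ is $P\ne0$. Hence case (b) holds. The gap decreases as $O(1/t)$ even if each participant can only say which of two market outcomes it prefers.

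## VI. Conclusion

For Lipschitz games on compact convex sets, ordinal readings suffice for polynomial-time equilibrium seeking without communication, as long as some representation of the preferences is monotone. Under the conditions of Theorem 2, the iteration rate has the same order as with exact pseudogradients.

We do not claim that the exponents in Theorem 1 are optimal. That theorem concerns the epoch outputs, since the exploratory actions restart in every epoch. Whether the rate $O(1/t)$ survives for arbitrary sensors when the costs have critical points remains open.

## Appendix

### A. On the deviation phase

We prove (13). Sign-based steps of this kind are analyzed for smooth costs in [11]. The argument here needs no smoothness constant.

Condition on everything before the turn of agent $i$. Let $f=J_i(\cdot,\boldsymbol z_{-i,n})$, with minimizer $c^*$ and minimum $f^*$ on $\Omega_i$. Fix an iterate $c\in X_i$. Write
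$$x=f(c+a\mu)+\zeta,\qquad x'=f(c+a\nu)+\zeta',\qquad S=\operatorname{sign}(x'-x),$$
so that $S$ is the sign used by the algorithm.

Let $\pi_0=\mathbb P(|\zeta-\zeta'|\le2Ga)$. The noise range can be split into at most $1+\sigma D/a=D\chi/a$ intervals of length at most $2Ga$. By the Cauchy–Schwarz inequality, $\pi_0\ge a/(D\chi)$.

When $|\zeta-\zeta'|>2Ga$, we have $S=\operatorname{sign}(\zeta'-\zeta)$. Symmetry then gives
$$\big|\mathbb E[S\mid\mu,\nu]\big|\le\pi_0. \tag{17}$$

For an integer $k\ge1$, let $h=4Ga/k$ and
$$\Phi(w)=\mathbb E\tanh\frac{f(w)+\zeta'-x}{h}.$$
Apply (2) to the field $w\mapsto\Phi(w)(w-c^*)$. With $w$ uniform on $c+a\mathbb B$ and independent of everything else,
$$\mathbb E\big[\Phi(c+a\nu)\langle\nu,c+a\nu-c^*\rangle\big]=a\,\mathbb E\Phi(w)+\frac a{m_i}\mathbb E\langle\nabla\Phi(w),w-c^*\rangle. \tag{18}$$
The variable $\tilde x=f(w)+\zeta'$ is an independent copy of $x$, so $\mathbb E\Phi(w)=0$. By convexity,
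$$\langle\nabla f(w),w-c^*\rangle\ge f(w)-f^*\ge\Delta:=\max\{f(c)-f^*-Ga,\,0\}.$$
Since $\tanh'\ge\frac13$ on $[-1,1]$, the right-hand side of (18) is at least
$$\frac{a\Delta}{3m_ih}\,\mathbb P(|\tilde x-x|\le h).$$

Partition the line into half-open intervals of length $h$, and let $p_j$ be their probabilities under the law of $x$. Then
$$\pi_0\le\mathbb P(|\tilde x-x|\le kh)\le\sum_{|j-l|\le k}p_jp_l\le(2k+1)\sum_jp_j^2\le(2k+1)\,\mathbb P(|\tilde x-x|\le h).$$
Letting $k\to\infty$ in (18), dominated convergence gives
$$\mathbb E\big[S\langle\nu,c+a\nu-c^*\rangle\big]\ge\frac{\pi_0\Delta}{24m_iG}.$$
By (17) and $a+\rho D\le\frac32\rho D$, it follows that
$$\mathbb E\big\langle S\nu,\,c-(1-\rho)c^*\big\rangle\ge\pi_0\Big(\frac{f(c)-f^*-Ga}{24m_iG}-\frac32\rho D\Big).$$

The point $(1-\rho)c^*$ lies in $X_i$. By (1), the left-hand side, averaged over the iterates $c_1,\dots,c_n$, has expectation at most $D/\sqrt n$. Convexity of $f$ now yields
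$$\mathbb Ef(b_i)-f^*\le Ga+36m_i\rho GD+\frac{24m_iGD}{\pi_0\sqrt n}\le37\,\varepsilon GD+24\,GD\,\frac{\bar mD}a\,\frac{\chi}{\sqrt n}.$$
Since $\chi/\sqrt n=\sqrt\chi\,\tau$ and $\chi\le5/4$, this proves (13). $\blacksquare$
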